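# THRESHOLD OPPONENTS MAKE OFF-POLICY EVALUATION FASTER THAN ROOT-$n$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An opponent that reacts to a policy's population occupancy is usually treated as an obstacle to off-policy evaluation. We ask what its reactions reveal about the environment. In the response-state model with a known linear threshold and known rewards, they reveal enough to beat the root-$n$ rate. For passive logs of randomized policies, the error is $\widetilde O(1/n)$ whenever the target has a positive margin and its occupancy is a signed mixture of logged occupancies. This follows from an instance-dependent bound with three regimes: $1/n$, $n^{-1/2}$, and constant. A polynomial-time estimator attains the bound, and a local lower bound matches it up to polynomial factors under mild regularity. With $R$ rounds of designed logging, the optimal error is $\widetilde\Theta(n^{-R})$. With unrestricted adaptivity, every policy with margin above $\varepsilon$ can be evaluated to accuracy $H\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ episodes. This includes policies whose actions are, with high probability, never played.

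## 1 INTRODUCTION

Off-policy evaluation (OPE) ordinarily learns transition probabilities by counting transitions, so $n$ episodes give error of order $n^{-1/2}$. Anonymous (2026) extends OPE to opponents whose policy $\mu^\pi$ depends on the population occupancy of the deployed policy $\pi$. That work estimates the induced-response value $V_{\rm cf}(\pi)=V^{\pi,\mu^\pi}$ at the same rate. It first estimates the dynamics and then uses them to predict the opponent.

The inference can also run in the other direction. Consider two stages. The first leads to state 1 with unknown probability $\theta$ and to state 0 otherwise. State 1 pays one, so the value is $\theta$. At stage two, a rival posts a high price exactly when the learner's population probability of a high price is at least $1/2$. Let the learner post it with probability $(2-t)/2$ in state 1 and $(1-t)/2$ in state 0. The rival then posts it exactly when $\theta\ge t$. A log of $10^4$ episodes with equally spaced values of $t$ determines $\theta$ to within $10^{-4}$. The sample frequency of state 1 has standard error $0.005$ at $\theta=1/2$.

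A general log is harder to read. Responses are hidden behind an unknown noisy kernel, each response changes all later occupancies, and the target is never deployed. The opponent also reacts only to aggregates, which need not determine individual transition rows. Our contributions are:

- We bound the error from a passive randomized log by an explicit norm of the target's occupancy. The part that is a signed mixture of logged occupancies costs $1/n$, and the part that is merely covered costs $n^{-1/2}$. A polynomial-time estimator attains this bound (Theorem 4.1).
- We prove that the same norm is a local lower bound (Theorem 4.2).
- We show that $R$ rounds of design give error $\widetilde O(n^{-R})$, with matching dependence on coverage, opponent noise, and threshold imprecision (Theorems 5.1 and 6.1).
- We learn the effects of actions without playing them (Theorem 5.2).

The results cover the two-retailer pricing rule of Anonymous (2026). Drawing its price probabilities uniformly in each episode evaluates every positive-margin policy at rate $\log n/n$. The fast value rates need known rewards and a threshold that the learner can cross. The gain in recovering the response path holds for arbitrary rewards.

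## 2 RELATED WORK

**Off-policy evaluation.** Root-$n$ error is optimal in a fixed stochastic environment (Jiang & Li, 2016; Kallus & Uehara, 2020). Designing the logging policy reduces variance (Douglas et al., 2026) but keeps this rate. We take the response-state model and its forward recursion from Anonymous (2026), whose Theorem 4.3 is the best guarantee we know for that model. It gives root-$n$ error and recovers a path of margin $\gamma$ from order $\gamma^{-2}$ episodes. Under signed-mixture coverage we need $\gamma^{-1}$ passively and $\gamma^{-1/R}$ in $R$ rounds, up to logarithms. Its root-$n$ lower bounds use labels that carry no information about the unknown parameters, so there is no conflict.

**Learning from informed agents.** The closest idea is due to Li & Lin (2025). They learn a prior by binary search on a receiver's best responses and observe that this beats sampling. Their learner is fully adaptive, sees exact responses, and estimates one distribution at a cost inversely proportional to its smallest mass. We allow passive logs and unknown response noise, and we infer the distributions induced by undeployed policies. Richens et al. (2025) and Nayebi (2026) extract transition probabilities from an agent's choices, using the ability to assign it goals. Equilibrium behavior also gives rate-$n$ estimators in parametric auction models (Hirano & Porter, 2003; Chernozhukov & Hong, 2004).

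**Thresholds and change points.** For a single threshold, the passive $1/n$ rate, multistage acceleration, and exponential sequential rates are classical (Ibragimov & Has'minskii, 1981; Lan et al., 2009; Burnashev & Zigangirov, 1974). So are fast classification rates under bounded noise (Massart & Nédélec, 2006). Our contribution is to determine when these rates pass to a counterfactual value in a dynamic game.

**Algorithmic tools.** Our efficient estimator combines Le Cam's one-step linearization, margin-based localization (Balcan & Long, 2013), and a second-order online update (Cesa-Bianchi et al., 2005; Hazan et al., 2007). Theorem 5.2 builds barycentric spanners (Awerbuch & Kleinberg, 2008) stage by stage, as Liu & Moitra (2025) do for low-rank sequence models.

## 3 PROBLEM AND THRESHOLD STRUCTURE

**Game and data.** The game has $S$ states, $A$ learner actions, $B$ opponent actions, horizon $H\ge2$, and known initial law $\rho$. Actions are simultaneous, policies are Markov, and the transitions $P_h(\cdot\mid s,a,b)$ are unknown. Rewards $r_h(s,a)\in[0,1]$ are known. A random outcome, such as a sale, can be rewarded by recording it in the next state. Each episode records the deployed policy and $(s_h,a_h,b_h)_{h\le H}$. We write $p_h^\pi$ for the state marginal and $c$ for positive universal constants that may change between occurrences.

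**Definition 3.1 (Threshold opponent).** *For known weights $w_h(s,a)\in[-1,1]$, let*
$$u_h^\pi(s)=\sum_a\pi_h(a\mid s)w_h(s,a),\qquad z_h^\pi=\operatorname{sgn}\langle p_h^\pi,u_h^\pi\rangle,\qquad \mu_h^\pi(\cdot\mid s)=g(\cdot\mid s,z_h^\pi),$$
*where $\operatorname{sgn}0=+1$. The kernel $g$ is unknown and satisfies $\mathrm{TV}(g(\cdot\mid s,+),g(\cdot\mid s,-))\ge\Delta>0$ for every $s$.*

We call $u_h^\pi$ the score vector and $z_h^\pi$ the label. Labels are not recorded. The pricing rule has $w=+1$ for the high price and $w=-1$ for the low price. The margin of a target is $\gamma(\pi)=\min_h|\langle p_h^\pi,u_h^\pi\rangle|$.

For a row $x=(s,a,z)$, define the effective kernel and the labeled occupancy by
$$K_h(\cdot\mid x)=\sum_b g(b\mid s,z)P_h(\cdot\mid s,a,b),\qquad m_h^\pi(x)=p_h^\pi(s)\pi_h(a\mid s)\mathbf 1\{z=z_h^\pi\}.$$
Then $p_{h+1}^\pi=m_h^\pi K_h$. Running this recursion with stochastic kernels $\widehat K$ gives plug-in quantities $\widehat p,\widehat z,\widehat m$ and a value $\widehat V(\pi)$. All our upper bounds control
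$$\mathcal E(\pi)=\sum_{h<H}\|m_h^\pi(\widehat K_h-K_h)\|_1 .$$

**Lemma 3.2 (Forward recovery, after Anonymous, 2026).** *If $\mathcal E(\pi)<\gamma(\pi)$, then $\widehat z^\pi=z^\pi$ and $|\widehat V(\pi)-V_{\rm cf}(\pi)|\le H\mathcal E(\pi)$.*

*Proof.* We have
$$\widehat p_{h+1}-p_{h+1}=(\widehat m_h-m_h)\widehat K_h+m_h(\widehat K_h-K_h).\tag{1}$$
While the labels agree, the first term has norm at most $\|\widehat p_h-p_h\|_1$. By induction, each marginal error is at most $\mathcal E(\pi)$, which preserves the next label. Summing rewards gives the value bound. □

**Randomized logs.** A passive log draws policies $\pi_0\sim\nu$ independently. Let $\nu_h$ be the conditional law of the stage-$h$ decision rule given the earlier rules.

**Definition 3.3 (Dispersion).** *The log is $L$-dispersed if, almost surely, for all $h$, all state distributions $p,p'$, both signs $z$, and all $t>0$,*
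$$\nu_h\big(\operatorname{sgn}\langle p,u_h\rangle\ne\operatorname{sgn}\langle p',u_h\rangle\big)\ge\|p-p'\|_1/L,\tag{D1}$$
$$\nu_h\big(\operatorname{sgn}\langle p,u_h\rangle=\operatorname{sgn}\langle p',u_h\rangle=z\big)\ge1/L,\tag{D2}$$
$$\nu_h\big(|\langle p,u_h\rangle|\le t\|u_h\|_\infty\big)\le Lt.\tag{D3}$$

Dispersion can be checked without knowing the game. It holds with $L=cS$ when each $u_h$ is conditionally uniform on $[-\eta,\eta]^S$, however small $\eta$ is (Lemma A.1).

**Coverage.** Let $m_h^{\log}=\mathbb E_\nu m_h^{\pi_0}$, and let $N=n\Delta^2$ be the effective sample size. Define the signed-mixture coefficient
$$C_{\rm mix}(\pi)=\max_{h<H}\inf\big\{\|\lambda\|_\infty:\ m_h^\pi=\mathbb E_\nu[\lambda(\pi_0)m_h^{\pi_0}]\big\},$$
with $\inf\emptyset=\infty$. The weights may be negative, so the target may lie outside the convex hull of the log. The condition is stronger than ordinary coverage, since it implies $m_h^\pi\le C_{\rm mix}m_h^{\log}$. To combine the two notions, define the norm
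$$\omega_h(v)=\inf_{v=\mathbb E_\nu[\lambda m_h^{\pi_0}]+v'+v''}\left\{\frac{\|\lambda\|_\infty}{N}+\Big(\frac1N\sum_x\frac{v'(x)^2}{m_h^{\log}(x)}\Big)^{1/2}+\|v''\|_1\right\},\tag{2}$$
where $v'$ must vanish on rows of zero logging mass. Set $\omega(\pi)=\max_{h<H}\omega_h(m_h^\pi)$.

## 4 EVALUATION FROM A PASSIVE LOG

Write $D=HS^2AB$ and $\iota=\log(LDn/\delta)$. Let $\kappa$ be the smallest positive entry of $m_1^{\log},\dots,m_H^{\log}$.

**Theorem 4.1 (Fast passive evaluation).** *Suppose the log is $L$-dispersed. Each estimator below satisfies, with probability at least $1-\delta$ and simultaneously for all Markov policies $\pi$,*
$$\mathcal E(\pi)\le 2H\Gamma\,\omega(\pi)\le\frac{2H\Gamma\,C_{\rm mix}(\pi)}{n\Delta^2}.$$

*(a) Maximum likelihood over a finite grid of games achieves $\Gamma=cL^2D\iota$.*

*(b) Given $L,\Delta,\kappa$, an estimator using polynomially many arithmetic operations and convex quadratic programs achieves $\Gamma=\mathrm{poly}(D,L,1/\Delta,1/\kappa,\iota)$.*

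Neither estimator needs to know $\nu$.

**Proof sketch.** The argument has three steps.

1. A model that misplaces a marginal by $\epsilon$ mislabels a fraction of order $\epsilon$ of the logged policies. Its squared Hellinger distance from the truth is therefore linear in $\epsilon$, whereas transition counts contribute only $\epsilon^2$.
2. Identity (1) converts accurate marginals at consecutive stages into an accurate aggregate $m_h^{\pi_0}\widehat K_h$. Signed mixtures transfer this accuracy to the target.
3. For computation, we linearize all stages around a root-$n$ pilot estimate. The remainder has order $1/n$, and what is left is a noisy halfspace problem.

Appendix A gives the proof. The next result shows that $\omega$ also limits what any estimator can do.

**Theorem 4.2 (Local lower bound).** *Fix a game $G$, an $L$-dispersed log, and a target $\pi$. Suppose that at each stage two states have probability at least $\underline p>0$ in every transition row. Suppose also that either $\Delta=1$, or $m_h^{\log}(s,a,z)\le L\,m_h^{\log}(s,a,-z)$ for all rows. There are a game $G'$, differing from $G$ in one transition kernel, and a reward indicating one state at one stage, such that every estimator errs by at least*
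$$\frac{\underline p\,\Delta^2}{40LH}\,\omega(\pi)$$
*with probability at least $1/4$ in $G$ or in $G'$.*

The case $\Delta=1$ includes opponents that switch between two pure actions. The balance condition holds for uniformly drawn price probabilities.

**Corollary 4.3 (Three regimes).** *Fix the game, log, and target, and let $n\to\infty$. Then*
$$\omega(\pi)\asymp\begin{cases}n^{-1}&\text{if }C_{\rm mix}(\pi)<\infty,\\ n^{-1/2}&\text{if }C_{\rm mix}(\pi)=\infty\text{ and }m_h^\pi\ll m_h^{\log}\text{ for all }h<H,\\ 1&\text{otherwise.}\end{cases}$$
*Every positive-margin policy in the topological support of $\nu$ is in the first case.*

The middle case arises, for example, when two actions are always logged in a fixed ratio and the target uses only one of them.

## 5 DESIGNED LOGS

Say the threshold is *$\beta$-crossable*, for $\beta>0$, if every $(h,s)$ has an action with $w_h\ge\beta$ and another with $w_h\le-\beta$. The learner can then realize any score vector in $[-\beta,\beta]^S$. A design with $R$ rounds chooses all policies of a round from the data of earlier rounds.

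We also allow an imprecise opponent. It has *tolerance* $\sigma<\beta$ if $z_h^\pi$ is an unknown function of $\pi_{1:h}$ that equals $\operatorname{sgn}\langle p_h^\pi,u_h^\pi\rangle$ whenever $|\langle p_h^\pi,u_h^\pi\rangle|>\sigma$. Lemma 3.2 remains valid for targets with $\gamma(\pi)>\sigma$.

**Theorem 5.1 ($R$ rounds).** *Assume $\beta$-crossability and tolerance $\sigma$. Let $\nu$ be supported on a menu of $M$ policies. For integers $k\ge2$ and $R\ge1$, there is an $R$-round design with*
$$n\le c\,MHSRk\;\frac{SB+\log(MHSRk/\delta)}{\Delta^2}$$
*episodes, each deviating from a menu policy in at most one stage. Linear programming then yields $\widehat K$ such that, with probability at least $1-\delta$, for all $\pi$,*
$$\mathcal E(\pi)\le4HS\,C_{\rm mix}(\pi)\big(k^{-R}+\sigma/\beta\big).$$

For $\sigma=0$ and fixed dimensions, accuracy $\varepsilon$ costs $\widetilde O(R\Delta^{-2}(C_{\rm mix}/\varepsilon)^{1/R})$ episodes. Bisection ($k=2$) makes the cost of poor coverage logarithmic. An action can therefore receive enough probability to be measured and too little to occur.

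**Theorem 5.2 (Evaluating actions that are never played).** *Let $\sigma=0$. At each $(h,s)$, fix a set of permitted actions, and suppose the threshold is $\beta$-crossable with permitted actions alone. There is an adaptive design with episode count and running time*
$$\mathrm{poly}\big(S,A,B,H,1/\Delta,\log(1/(\beta\varepsilon\delta))\big)$$
*such that, with probability at least $1-\delta$, only permitted actions are played and $\mathcal E(\pi)\le\varepsilon$ for every Markov policy $\pi$.*

There is no coverage or reachability assumption. The conclusion includes policies that use forbidden actions to enter states never seen in the data. Against a fixed opponent this is impossible, because two games that differ only after a forbidden action generate the same data until it is played. Appendix B proves both theorems.

## 6 WHEN THE FAST RATES FAIL

**Theorem 6.1 (Limits of design).** *For $C\ge1$, $\Delta\in(0,1]$, and $\sigma\in[0,1)$, there is a family of $1$-crossable games with $S=B=H=2$, $A=3$, and tolerance $\sigma$ for which the following holds. The target has margin one and begins with an action $a_\star$. Consider any design with at most $n$ episodes, $R$ rounds, and $J$ distinct policies, each giving $a_\star$ first-stage probability at most $1/C$. In some game of the family, with probability at least $1/4$, its error is at least*
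$$c\min\Big\{1,\ \sqrt{C/n},\ C\big(\sigma+(c/F)^R\big)\Big\},\qquad F=\sqrt n+\min\{J,n\Delta^2\}.$$
*With no limit on rounds, the bound holds with $n^{-3/2}e^{-n\Delta^2}$ in place of $(c/F)^R$.*

The family has an admissible two-policy menu with $C_{\rm mix}\le2C$. Averaging the outcomes of $a_\star$ attains the first two terms. For fixed $R$, Theorem 5.1 attains the third up to logarithms whenever $\min\{J,n\Delta^2\}\ge\sqrt n$.

For $R=1$ and $J\le\sqrt n$, the bound is of order $\min\{1,\sqrt{C/n}\}$. Root-$n$ is thus the correct worst-case rate for the fixed menus of Anonymous (2026). Beating it offline requires more than $\sqrt n$ distinct policies.

**Unknown rewards.** Labels do not depend on rewards, so an unknown Bernoulli reward mean still costs $n^{-1/2}$. The bounds on $\mathcal E$, and hence on path recovery, are unaffected.

**An uncrossable threshold.** Suppose $w_h(s,\cdot)\ge\beta>0$ for some state $s$ and stage $h\ge2$. Let $P_{h-1}$ lead to another state with probability $\theta\le\beta/4$ and to $s$ otherwise, and let $P_h$ reset the state. No label depends on $\theta$, so every design faces ordinary Bernoulli estimation.

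## 7 DISCUSSION

A response boundary near the target makes evaluation fragile. The same boundary near the logging policies makes it precise. When the response rule is trusted, a log should contain many distinct policies on both sides of the boundary.

These gains depend on how closely the opponent tracks the true occupancy. Theorems 5.1 and 6.1 quantify that dependence for designed logs, while the passive results assume an exact threshold. We have not matched the polynomial factors in $S,A,B,H$, removed $\kappa$ from the efficient passive estimator, or treated general response maps.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. The appendices contain the proofs, which have not been independently checked.

## REFERENCES

Anonymous. Identification and off-policy evaluation in Markov games with adaptive opponents. Submitted to ICLR 2027, 2026.

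B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

V. Chernozhukov and H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 2004.

C. Douglas, J. Persson, and F. Provost. Logging policy design for off-policy evaluation. arXiv:2605.15108, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

K. Hirano and J. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, 2003.

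I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.

Y. Lan, M. Banerjee, and G. Michailidis. Change-point estimation under adaptive sampling. *Annals of Statistics*, 2009.

C. Li and T. Lin. Information design with unknown prior. In *ITCS*, 2025. arXiv:2410.05533.

A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

A. Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents need world models. In *ICML*, 2025.

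## A PROOFS FOR PASSIVE LOGS

Quantities without a policy superscript refer to $\pi_0\sim\nu$.

### A.1 Preliminaries

If $p$ and $p'$ give different signs, then $|\langle p,u\rangle|\le|\langle p-p',u\rangle|$. Hence (D3) implies
$$\nu_h\big(\operatorname{sgn}\langle p,u_h\rangle\ne\operatorname{sgn}\langle p',u_h\rangle\big)\le L\|p-p'\|_1.\tag{3}$$

**Lemma A.1.** *Scores that are conditionally uniform on $[-\eta,\eta]^S$ are $cS$-dispersed.*

*Proof.* Rescale to $\eta=1$. Under an isotropic log-concave law, two homogeneous halfspaces disagree with probability at least a universal constant times the angle between their normals (Balcan & Long, 2013). Let $\bar p,\bar p'$ be the Euclidean normalizations of $p,p'$. Since $\|\bar p\|_1\ge1$,
$$\|p-p'\|_1\le2\|\bar p-\bar p'\|_1\le2\sqrt S\,\angle(p,p'),$$
which gives (D1). The two events in (D2) have probability $1/2$ and are monotone in the same direction. Harris's inequality gives joint probability at least $1/4$. Finally, some $p(s)\ge1/S$, so $\langle p,u\rangle$ has density at most $S/2$. This gives (D3). □

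**Lemma A.2.** *Suppose $\Gamma\ge1$ and, for all $h<H$,*
$$\mathbb E_\nu\|m_h(\widehat K_h-K_h)\|_1\le\frac\Gamma N,\qquad \sum_xm_h^{\log}(x)\|(\widehat K_h-K_h)(\cdot\mid x)\|_1^2\le\frac\Gamma N.\tag{4}$$
*Then $\mathcal E(\pi)\le2H\Gamma\omega(\pi)$ for all $\pi$.*

*Proof.* Decompose $m_h^\pi$ as in (2) and multiply by $\widehat K_h-K_h$. The first part has norm at most $\|\lambda\|_\infty\Gamma/N$. By Cauchy–Schwarz, the second has norm at most $(\Gamma N^{-1}\sum_x v'(x)^2/m_h^{\log}(x))^{1/2}$. The third has norm at most $2\|v''\|_1$. Take the infimum and sum over $h$. □

### A.2 Proof of Theorem 4.1(a)

Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le\mathsf h^2\le2\,\mathrm{TV}$. The triangle inequality through $Q_XQ_{Y|X}$ gives
$$\mathbb E_{X\sim P}\,\mathsf h^2(P_{Y|X},Q_{Y|X})\le\big(\mathsf h(P,Q)+\mathsf h(P_X,Q_X)\big)^2\le4\mathsf h^2(P,Q).\tag{5}$$
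Distances between games refer to the law of one policy-labeled episode.

**Step 1: likelihood.** Let $\mathcal N$ contain all pairs $(P,g)$ whose entries are multiples of $1/k$, where $k=\lceil6LH^2(S+B)n/\delta\rceil$. Then $\log|\mathcal N|\le cD\iota$. Each candidate computes its labels by its own forward recursion. Let $\widehat G$ maximize the likelihood over $\mathcal N$, and let $\widehat K$ be its effective kernel.

Some $G'\in\mathcal N$ has every row within $\epsilon=(S+B)/k$ of the true game $G$ in $\ell_1$. While their labels agree, their marginals differ by at most $2H\epsilon$. By (3), some label differs with probability at most $2LH^2\epsilon$. For a policy with equal labels, the trajectory laws are within $H\epsilon$ in total variation. Thus $\mathrm{TV}(G,G')\le\delta/(2n)$.

Under $G'$, a candidate $G''$ has likelihood at least that of $G'$ with probability at most $\exp(-n\mathsf h^2(G',G'')/2)$. This is Markov's inequality for the square root of the likelihood ratio. Take a union bound at level $\delta/2$, and transfer it to $G$ at a further cost of $\delta/2$. With probability at least $1-\delta$,
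$$\xi:=\mathsf h^2(G,\widehat G)\le cD\iota/n.$$

**Step 2: labels.** Condition on the decision rules before stage $h$. This fixes $p_h$ and $\widehat p_h$, and makes $s_h$ independent of the stage-$h$ rule. Put
$$\alpha(z,z')=\nu_h(z_h=z,\widehat z_h=z'),\qquad T_s(z,z')=\mathrm{TV}^2\big(g(\cdot\mid s,z),\widehat g(\cdot\mid s,z')\big).$$
The triangle inequality gives $\Delta^2\le2T_s(-z,z)+2T_s(z,z)$, and (D2) gives $\alpha(-z,z)\le L\alpha(z,z)$. Therefore
$$\Delta^2\nu_h(z_h\ne\widehat z_h)\le2L\sum_sp_h(s)\sum_{z,z'}\alpha(z,z')T_s(z,z').$$
By (5) with $X=(\pi_0,s_h)$ and $Y=b_h$, the double sum has expectation at most $4\xi$. Together with (D1), this gives
$$\nu(z_h\ne\widehat z_h)\le8L\xi/\Delta^2,\qquad\mathbb E_\nu\|\widehat p_h-p_h\|_1\le8L^2\xi/\Delta^2.$$

**Step 3: kernels.** Since $\|\widehat m_h-m_h\|_1\le\|\widehat p_h-p_h\|_1+2\cdot\mathbf 1\{z_h\ne\widehat z_h\}$, identity (1) bounds the first quantity in (4) by $32L^2\xi/\Delta^2$.

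For the second, apply (5) with $X=(\pi_0,s_h,a_h)$ and $Y=s_{h+1}$. Policies with $z_h=\widehat z_h$ contribute at most $16\xi$, and the others contribute at most $4\nu(z_h\ne\widehat z_h)$. Lemma A.2 completes the proof. □

### A.3 Proof of Theorem 4.1(b)

Normalize every logged score to $\|u_h\|_\infty=1$, which changes no label. The left sides of (4) never exceed four. We may therefore assume that $n$ exceeds any fixed polynomial in $D,L,1/\Delta,1/\kappa,\iota$.

**Step 1: a pilot estimate.** Use $H$ batches of $n_0=\lfloor n/(2H)\rfloor$ episodes, and set $\epsilon=c\sqrt{(S+B)\iota/(n_0\kappa)}$ with $c$ large. We may assume
$$LH^2\epsilon\le\kappa/2,\qquad\epsilon\le\Delta/4,\qquad2HSA\epsilon^2\le1.$$
Given pilot kernels $\bar K_{1:h-1}$, compute each policy's plug-in marginals $\bar p_{1:h}$. Call the policy *clear through $h$* if $|\langle\bar p_j,u_j\rangle|>H\epsilon$ for all $j\le h$. By (D3), this fails with probability at most $LH^2\epsilon$.

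From the clear episodes of batch $h$ and their plug-in labels, form empirical kernels $\bar K_h$ (for $h<H$) and $\bar g_h$. Unvisited rows are uniform.

Suppose all earlier rows of positive logging mass are $\epsilon$-accurate in $\ell_1$. By (1), clear policies have correct labels almost surely. Each positive-mass row at stage $h$ then retains mass at least $\kappa/2$. Chernoff and multinomial bounds give it at least $n_0\kappa/4$ samples and $\epsilon$-accuracy. By induction, with probability at least $1-\delta/2$, all positive-mass rows of $\bar K$ and $\bar g$ are $\epsilon$-accurate. Condition on this event.

By (D2), every state of positive mass occurs with both labels. On rows of zero mass, redefine $K$ to equal $\bar K$. This affects neither the logged marginals nor (4).

**Step 2: linearization.** Let $\mathcal K$ be the convex set of stochastic kernel sequences with every row within $\epsilon$ of $\bar K$. It contains $K$, and its elements have at most $D$ coordinates.

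For a policy clear through $h-1$, let $p_h(\theta)$ be its marginal under $\theta\in\mathcal K$ with the earlier labels held at their pilot values. Let $\dot p_h$ be the derivative of this multilinear map at $\bar K$. Telescope $p_h(\theta)-p_h(\bar K)$ over stages. Its $j$th term differs from the $j$th term of $\dot p_h(\theta-\bar K)$ by at most $\epsilon\|p_j(\theta)-p_j(\bar K)\|_1\le(j-1)\epsilon^2$. Applying this to both $\theta$ and $K$ gives
$$\|p_h(K)-p_h(\theta)-\dot p_h(K-\theta)\|_1\le\tau:=H^2\epsilon^2.\tag{6}$$

Let $U=\{b:\bar g_h(b\mid s_h,+)>\bar g_h(b\mid s_h,-)\}$, and define
$$y=\mathbf 1\{b_h\in U\}-\tfrac12\big(\bar g_h(U\mid s_h,+)+\bar g_h(U\mid s_h,-)\big).$$
Then $|y|\le1$ and $z_h\mathbb E[y\mid\pi_0]\ge\Delta/2-\epsilon\ge\Delta/4$.

**Step 3: refinement.** Set $W=cD\iota/\Delta$ with $c$ large, and set $\alpha=\Delta/(4W)$. Start from $\theta=\bar K$ and $\Sigma=I$. Process each of the remaining $n'\ge n/2$ episodes as follows.

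1. Draw $h$ uniformly from $[H]$. Skip the episode unless its policy is clear through $h-1$.
2. Compute $v=\dot p_h^{\top}u_h$ and $\ell=\|v\|_{\Sigma^{-1}}$. Call the episode *active* if $\ell\ge\max\{\tau,|\langle p_h(\theta),u_h\rangle|\}$.
3. If it is active, set $\Sigma\leftarrow\Sigma+\alpha vv^\top/\ell^2$. Then replace $\theta$ by the $\Sigma$-norm projection of $\theta+y\Sigma^{-1}v/\ell$ onto $\mathcal K$.

Output the average $\widehat K$ of the iterates $\theta_1,\dots,\theta_{n'}$ held before each episode.

Each update multiplies $\det\Sigma$ by $1+\alpha$. The entries of $v$ lie in $[-1,1]$, and $\ell\ge\tau\ge1/n$, so the eigenvalues of $\Sigma$ stay below $1+n^3D$. The number $T$ of active episodes therefore satisfies $T\le2\alpha^{-1}D\log(1+n^3D)$. By the choice of $W$,
$$1+7T+(8W/\Delta)\log(4/\delta)\le W^2.\tag{7}$$

**Step 4: the truth stays in the ellipsoid.** Let $\Phi=\|K-\theta\|_\Sigma^2$, which is initially at most one. At an active episode put $t=\langle v,K-\theta\rangle/\ell$, so that $|t|\le\sqrt\Phi$. Projection does not increase the distance to $K$, so $\Phi$ increases by at most
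$$X=\alpha t^2-2yt+1.$$
By (6), $\langle p_h(K),u_h\rangle$ is within $2\ell$ of $\ell t$. Thus $z_h=\operatorname{sgn}t$ whenever $|t|>2$. Conditionally on the past, the policy, and $h$, it follows that $\mathbb E[yt]\ge\Delta|t|/4-3$ for every $t$.

While $\Phi\le W^2$, we have $\alpha t^2\le\Delta|t|/4$, and hence $\mathbb EX\le7-\Delta|t|/4$. For $\lambda=\Delta/(8W)$, Hoeffding's lemma gives
$$\mathbb Ee^{\lambda(X-7)}\le\exp\big(-\lambda\Delta|t|/4+2\lambda^2t^2\big)\le1.$$
Stop the process when $\Phi$ first exceeds $W^2$. By Ville's inequality, with probability at least $1-\delta/4$, every partial sum of $X-7$ is at most $\lambda^{-1}\log(4/\delta)$. On this event, (7) shows that the process never stops.

**Step 5: few updates imply small error.** Let $\chi_{i,h}$ be the conditional probability that episode $i$ is active, given the past and the draw $h$. A Bernoulli variable $I$ with mean $q$ satisfies $\mathbb Ee^{q/2-I}\le1$. Hence, with probability at least $1-\delta/4$,
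$$\frac1H\sum_{i,h}\chi_{i,h}\le2T+2\log(4/\delta)\le W^2.$$

Fix $i$ and a policy prefix clear through $h-1$. Put $p=p_h(\theta_i)$ and $p'=p+(p_h(K)-p)/(W+1)$. If these distributions give different signs, then
$$|\langle p,u_h\rangle|\le|\langle p'-p,u_h\rangle|\le\frac{W\ell+\tau}{W+1}\le\max\{\ell,\tau\}.$$
So either the episode is active or $|\langle p,u_h\rangle|\le\tau$. By (D1) and (D3),
$$\mathbb E_\nu\big[\mathbf 1\{\text{clear through }h-1\}\,\|p_h(\theta_i)-p_h(K)\|_1\big]\le L(W+1)(\chi_{i,h}+L\tau).$$
Average over $i$, using (6) twice and convexity. The same expectation with $\widehat K$ in place of $\theta_i$ is at most
$$\zeta:=L(W+1)(HW^2/n'+L\tau)+2\tau.$$

By (1) with labels held fixed, policies clear through $h$ contribute at most $2\zeta$ to the first quantity in (4). The other policies contribute at most $LH^2\epsilon\cdot2\epsilon$. The second quantity in (4) is at most $4\epsilon^2$. Each of these bounds is a polynomial in the stated parameters divided by $n$, so Lemma A.2 applies. □

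### A.4 Proof of Theorem 4.2

Choose $h$ attaining $\omega(\pi)$. By norm duality, there is a vector $e$ with $\langle m_h^\pi,e\rangle=\omega(\pi)$ and $|\langle v,e\rangle|\le\omega_h(v)$ for all $v$. Test this inequality on $\mathbb E_\nu[\operatorname{sgn}\langle m_h,e\rangle\,m_h]$, on the entrywise product $m_h^{\log}e$, and on the basis vectors. This gives
$$\mathbb E_\nu|\langle m_h,e\rangle|\le1/N,\qquad\sum_xm_h^{\log}(x)e(x)^2\le1/N,\qquad\|e\|_\infty\le1.\tag{8}$$

**The perturbation.** Let $U_s$ maximize $g(U\mid s,+)-g(U\mid s,-)$ over sets $U$. Define
$$\psi_+(s,b)=\frac{\mathbf 1\{b\in U_s\}-g(U_s\mid s,-)}{g(U_s\mid s,+)-g(U_s\mid s,-)},\qquad\psi_-=1-\psi_+,\qquad f(s,a,b)=\sum_ze(s,a,z)\psi_z(s,b).$$
Then $|\psi_\pm|\le1/\Delta$ and $\sum_bg(b\mid s,z)f(s,a,b)=e(s,a,z)$.

Under the log, $\mathbb Ef(s_h,a_h,b_h)^2\le4L/(N\Delta^2)$. If $\Delta=1$, this holds because $f=e(s_h,a_h,z_h)$ almost surely. Otherwise it follows from $f^2\le2\Delta^{-2}\sum_ze(s,a,z)^2$, the balance condition, and (8).

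Let $s',s''$ be the two states in the hypothesis, and let $t=\underline p\Delta^2/(20LH)$. Define $G'$ by
$$P_h'=P_h+tf\,(\delta_{s'}-\delta_{s''}).$$
This is a stochastic kernel because $|tf|\le\underline p/2$. Labels through stage $h$ are unchanged. For the reward $\mathbf 1\{s_{h+1}=s'\}$, the target's value changes by exactly $t\,\omega(\pi)$.

**Indistinguishability.** A logged marginal at stage $h+1$ changes by $2t|\langle m_h,e\rangle|$ in $\ell_1$. This difference cannot grow while the labels agree. By (3) and (8), some label changes among the $n$ episodes with probability at most $2nHLt/N\le1/10$.

Now consider the intermediate law that uses $P'$ with the labels of $G$. Bounding KL by $\chi^2$ in each row, the $n$-episode divergence of $G$ from this law is at most $4nt^2\mathbb Ef^2/\underline p\le1/25$. By Pinsker's inequality, the data laws of $G$ and $G'$ are within $1/10+\sqrt{1/50}<1/2$ in total variation. Le Cam's two-point lemma gives error at least $t\,\omega(\pi)/2$ with probability at least $1/4$. □

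### A.5 Proof of Corollary 4.3

The upper bounds follow by using a single term of (2). For the lower bounds, every vector $e$ satisfies
$$|\langle v,e\rangle|\le\omega_h(v)\max\Big\{N\,\mathbb E_\nu|\langle m_h,e\rangle|,\ \Big(N\sum_xm_h^{\log}(x)e(x)^2\Big)^{1/2},\ \|e\|_\infty\Big\}.$$
In the first case, take $e=\mathbf 1$. In the second, the signed mixtures at some stage form a subspace that omits $m_h^\pi$. Take $e$ orthogonal to this subspace with $\langle m_h^\pi,e\rangle\ne0$, so that $\langle m_h,e\rangle=0$ almost surely. In the third, take the indicator of an uncovered target row.

If $\gamma(\pi)>0$, induction on $h$ shows that the labels are constant and $m_h$ is continuous near $\pi$. If also $\pi\in\operatorname{supp}\nu$, then $\langle m_h,e\rangle=0$ almost surely forces $\langle m_h^\pi,e\rangle=0$. Hence $m_h^\pi$ lies in the subspace. □

## B PROOFS FOR DESIGNED LOGS

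**Lemma B.1 (Reading a label).** *The label $z_h^\pi$ can be determined with error probability $\delta'$ from $c(SB+\log(1/\delta'))/\Delta^2$ nonadaptive episodes.*

*Proof.* The pair $(s_h,b_h)$ has law $Q_z(s,b)=p_h^\pi(s)g(b\mid s,z)$ with $z=z_h^\pi$, and $\mathrm{TV}(Q_+,Q_-)\ge\Delta$. Replacing the stage-$h$ rule by one with score $\pm\beta\mathbf 1$ produces samples from $Q_\pm$, because $\beta>\sigma$. Estimate all three laws within $\Delta/8$ in total variation, and return the sign of the nearer reference law. □

**Lemma B.2 (Measuring a marginal).** *Using $SR(k-1)$ correct readings in $R$ rounds, one can estimate $p_h^\pi$ within $S(k^{-R}+\sigma/\beta)$ in $\ell_1$.*

*Proof.* Keep $\pi_{1:h-1}$ and use the score $\beta(\delta_s-t\mathbf 1)$ at stage $h$, for $t\in[0,1]$. Label $+$ implies $p_h^\pi(s)\ge t-\sigma/\beta$. Label $-$ implies $p_h^\pi(s)\le t+\sigma/\beta$.

Start with $[0,1]$, marking its endpoints $+$ and $-$. In each round, split the current interval into $k$ equal parts and read the interior points. Keep a part whose left end is $+$ and whose right end is $-$. After $R$ rounds, its left end is within $k^{-R}+\sigma/\beta$ of $p_h^\pi(s)$. Treat all states in parallel. □

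**Lemma B.3 (Fitting a kernel).** *Suppose that for finitely many policies $f$ we know $z_h^f$, and know $p_h^f$ and $p_{h+1}^f$ within $\zeta$ in $\ell_1$. A linear program finds a stochastic $\widehat K_h$ with $\|m_h^f(\widehat K_h-K_h)\|_1\le4\zeta$ for all these $f$.*

*Proof.* Form $\widetilde m_h^f$ from the estimated marginal and the label. Require $\|\widetilde m_h^f\widehat K_h-\widetilde p_{h+1}^f\|_1\le2\zeta$ for every $f$. The true kernel is feasible, and the triangle inequality gives the claim. □

**Proof of Theorem 5.1.** Read every label and measure every marginal of the $M$ menu policies in parallel. This takes at most $MHSRk$ readings, each at error level $\delta/(MHSRk)$. Apply Lemma B.3 with $\zeta=S(k^{-R}+\sigma/\beta)$. If $m_h^\pi=\mathbb E_\nu[\lambda m_h^{\pi_0}]$, then $\|m_h^\pi(\widehat K_h-K_h)\|_1\le4\zeta\|\lambda\|_\infty$. Sum over $h$. □

**Proof of Theorem 5.2.** Fix $\eta\le\beta/4$, to be chosen below. Set $\Lambda=4S^2/\eta$ and $\zeta=\varepsilon/(12H\Lambda^H)$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

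*Test rules.* At stage $h$, let $\chi^z$ be a permitted decision rule with score $z\beta\mathbf 1$. Let $\chi^{z,s,a}$ replace its row $s$ by $(1-\eta)\chi^z(\cdot\mid s)+\eta\delta_a$. Every entry of the resulting score has sign $z$, so the label is $z$ after any prefix. For either $z$, every decision rule satisfies
$$\pi_h=\chi^z+\eta^{-1}\sum_{s,a}\pi_h(a\mid s)(\chi^{z,s,a}-\chi^z).\tag{9}$$
This is a combination of test rules with label $z$ and weight at most $2S/\eta$.

*Design.* Let $\mathcal F_1$ contain the empty prefix. Given $\mathcal F_h$, extend each member by every test rule. Measure the stage-$(h+1)$ marginal of each extension within $\zeta$, using Lemma B.2 with $k=2$ and permitted probing actions. Fit $\widehat K_h$ to these extensions by Lemma B.3. All stages after a probe use permitted actions.

Every finite subset of $\mathbb R^S$ contains at most $S$ vectors, computable in polynomial time, that express all its members with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008). Apply this to the measured marginals, and let $\mathcal F_{h+1}$ be the selected extensions. Each true extension marginal is then within $3S\zeta$ of a combination of $\{p_{h+1}^f:f\in\mathcal F_{h+1}\}$ of weight at most $2S$.

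*Accuracy.* We claim that every $p_h^\pi$ is within $4\Lambda^{h-1}\zeta$ of a combination of $\{p_h^f:f\in\mathcal F_h\}$ of weight at most $\Lambda^{h-1}$. This is immediate for $h=1$.

Assume the claim at $h$, and apply (9) with $z=z_h^\pi$. Then $m_h^\pi$ is within $4\Lambda^{h-1}\zeta$ of a combination of the extensions' labeled occupancies, of weight at most $2S\Lambda^{h-1}/\eta$. Multiply by $K_h$ and pass to $\mathcal F_{h+1}$. The new weight is at most $\Lambda^h$, and the new error is at most $4\Lambda^{h-1}\zeta+2\Lambda^h\zeta\le4\Lambda^h\zeta$. This proves the claim.

The same representation of $m_h^\pi$, together with Lemma B.3, gives
$$\|m_h^\pi(\widehat K_h-K_h)\|_1\le8\Lambda^{h-1}\zeta+4\Lambda^h\zeta\le\varepsilon/H.$$

*No forbidden action.* Allocate total error probability $\delta/2$ to the readings. Since $\log(1/\zeta)=O(H\log(S/\eta)+\log(H/\varepsilon))$, the design always uses at most $n_1\log^2(1/\eta)$ episodes. Here $n_1$ is a polynomial in the stated parameters and does not depend on $\eta$.

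Each step plays a forbidden action with probability at most $\eta$. The probability of ever doing so is therefore at most $Hn_1\eta\log^2(1/\eta)\le3Hn_1\sqrt\eta$. Taking $\eta=\min\{\beta/4,(\delta/(6Hn_1))^2\}$ makes this at most $\delta/2$. □

## C PROOF OF THEOREM 6.1

**The family.** The states are $0$ and $1$, and the initial state is $0$. The actions $a_+,a_-,a_\star$ have weights $1,-1,1$. Let $g(1\mid s,z)=(1+z\Delta)/2$. In game $G_{\theta,\tau}$, the probability of $s_2=1$ is $\theta$ after $a_\pm$ and $\theta+\tau$ after $a_\star$. Here $\theta\in[1/4,1/2]$ and $\tau\in\{0,\epsilon\}$, with $\epsilon\le1/4$. The only reward is $\mathbf 1\{s_2=1\}$.

The target always plays $a_\star$ and has value $\theta+\tau$. The uniform menu with first-stage rules $\delta_{a_+}$ and $(1-1/C)\delta_{a_+}+\delta_{a_\star}/C$ has $C_{\rm mix}\le2C$.

Take $\epsilon\le c\sqrt{C/n}$. The transitions then contribute at most $6n\epsilon^2/C\le0.009$ to the KL divergence between $\tau=0$ and $\tau=\epsilon$. By Le Cam's lemma, it suffices to find $\theta$ for which the two data laws are within $1/2$ in total variation.

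**Tolerance.** The values of $\langle p_2,u_2\rangle$ in the two games differ by at most $2\epsilon/C$ for any admissible policy. If $\epsilon\le C\sigma/2$, the opponent in $G_{\theta,\epsilon}$ may use the exact labels of $G_{\theta,0}$ on all such policies. Pinsker's inequality then proves the $\sigma$ term. From now on, both opponents are exact.

**Step 1: information in one round.** Condition on the design's internal randomness. A policy's second label, as a function of $p_2(1)$, is constant on each side of one *breakpoint*. Let $j=\lfloor1/(100\Delta^2)\rfloor$.

Given a round's policies, cut $[1/4,1/2]$ either at all distinct breakpoints or at every $(j+1)$th breakpoint counted with multiplicity, whichever needs fewer cuts. Add a grid of spacing $n^{-1/2}$, and treat cut points as separate cells. This gives at most $cF$ cells.

When $\tau=0$, two parameters in one cell differ by at most $n^{-1/2}$ and give different labels in at most $j$ episodes. Their laws for the round satisfy
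$$1+\chi^2\le(1+6/n)^n\Big(1+\frac{4\Delta^2}{1-\Delta^2}\Big)^j\le c,$$
where the second factor is absent if $j=0$.

Mix uniformly over one representative per cell, and concatenate these mixtures over the first $R-1$ rounds. This defines a law $Q$ on transcripts that does not depend on $\theta$. For every $\theta$, the law $P_{\theta,0}$ of those rounds satisfies
$$\mathbb E_Q\big[(dP_{\theta,0}/dQ)^2\big]\le(cF)^{R-1}.\tag{10}$$

**Step 2: few informative episodes.** Call an episode *close* if its breakpoint lies in $[\theta,\theta+\epsilon/C]$. Only close episodes can have different labels under $\tau=0$ and $\tau=\epsilon$. Let $\mathcal H$ be the event that more than $j$ episodes are close.

The first $R-1$ rounds determine the policies of all $R$ rounds. For a fixed transcript and uniform $\theta$, a union bound and Markov's inequality give $\mathcal H$ probability at most $\min\{4J,400n\Delta^2\}\epsilon/C$. By Cauchy–Schwarz and (10),
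$$\mathbb E_\theta P_{\theta,0}(\mathcal H)\le\sqrt{(cF)^R\epsilon/C}.$$
This is at most $1/10$ if $\epsilon\le C(c'/F)^R$ for a small universal $c'$.

**Step 3: comparison.** Let $P'$ use the transitions of $G_{\theta,\epsilon}$. It uses that game's labels in the first $j$ close episodes and the labels of $G_{\theta,0}$ elsewhere. The chain rule gives
$$\mathrm{KL}(P_{\theta,0}\|P')\le0.009+\frac{4j\Delta^2}{1-\Delta^2}\le0.05,$$
with the second term again absent if $j=0$. The laws $P'$ and $P_{\theta,\epsilon}$ agree outside $\mathcal H$. Hence
$$\mathrm{TV}(P_{\theta,0},P_{\theta,\epsilon})\le P_{\theta,0}(\mathcal H)+2\,\mathrm{TV}(P_{\theta,0},P')\le P_{\theta,0}(\mathcal H)+0.32.$$
Averaging over $\theta$ and the internal randomness yields a $\theta$ for which the total variation is below $1/2$. Using the better of this construction and the tolerance construction proves the displayed bound.

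**Unlimited rounds.** Let $Q$ draw $\theta'$ uniformly from a grid of spacing $n^{-1/2}$. It then generates the entire transcript with $s_2\sim\mathrm{Bernoulli}(\theta')$ and a fair coin for $b_2$. The left side of (10) is now at most
$$c\sqrt n\,(1+6/n)^n(1+\Delta^2)^n\le c\sqrt n\,e^{n\Delta^2}.$$
Steps 2 and 3 then apply whenever $\epsilon\le c'Cn^{-3/2}e^{-n\Delta^2}$. □
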